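\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ob}{\mathcal O}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ISI}{\mathit{ISI}}

\title{Noisy threshold under a rough input: recovering the noisy leaky integrate-and-fire model without compatible initial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural variability can be described by a Fokker-Planck equation for the membrane potential or by an age-structured equation for the time since the last spike. Dumont, Henry and Tarniceriu found an integral transform from the second description to the first, under the hypothesis that the initial data are already related by it. We remove this hypothesis for bounded time-dependent inputs that satisfy a roughness condition. The condition holds for almost every bounded input, in the sense of prevalence, but not for constant ones, for which our conclusions can fail. For a rough input and any reset potential we prove two results. If the potential is reflected at a lower barrier, every Fokker-Planck solution is, after a fixed finite time, exactly the transform of an age-structured solution. Without a barrier, and for $0<\gamma<1$, the identity can be achieved from time $t_0$ on with error $\exp(-ce^{\gamma t_0})$ if and only if the initial law has a stretched exponential moment of order $2\gamma/(2+\gamma)$. We also treat mean-field networks with a smooth delayed synaptic kernel and bounded activity. There the identity is exact with a barrier, and the error bound holds over an exponentially long time interval without one.
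\end{abstract}

\section{Introduction}

A neuron that receives the same stimulus twice does not produce the same spike train twice. Two families of models account for this. The noisy leaky integrate-and-fire (NLIF) model adds noise to the membrane potential and keeps the threshold fixed \cite{Bur}. Its population density solves a Fokker-Planck (FP) equation, on which much of the theory of network oscillations rests \cite{BH,CR}. The escape-rate model puts the noise in the firing decision. Its state is the \emph{age} of the neuron, that is, the time since the last spike, and its density solves an age-structured (AS) system \cite{GK,PPS}.

Approximate passages between the two models were developed in \cite{PG,Sch}, and their eigenvalues were compared in \cite{PGS}. An exact passage is due to Dumont, Henry and Tarniceriu. For a constant input, their main result \cite[Proposition 1]{DHT1} gives an integral transform $F$ with the following property: if the initial potential density $p_0$ and the initial age density $n_0$ satisfy $p_0=Fn_0$, then $p(t)=Fn(t)$ at all later times. They went on to express $n$ through the past of $p$ \cite{DHT2} and to extend the transform to time-dependent inputs \cite{DHT3}; see also the survey \cite[Section 4.9.7]{CR}. These are the closest earlier results. In each of them the identity $p=Fn$ requires compatible initial data, which excludes, for example, every compactly supported density. For other data, \cite[Proposition 2]{DHT1} states only that $p$ converges to the transform of the stationary age density. Connected populations are left as an open question in \cite{DHT1,DHT3}.

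In this paper the initial law is arbitrary and the input depends on time, so that there need not be any stationary state. We assume that the input is bounded and \emph{rough} (Definition \ref{def:rough}). Every bounded input can be made rough by an arbitrarily small perturbation, and this happens for almost every amplitude of a fixed perturbing function. For such inputs, and for every value of the reset, we prove the following.
\begin{itemize}
\item If the potential has a reflecting lower barrier, the identity $p=Fn$ holds exactly after a finite time that does not depend on $p_0$ (Theorem \ref{th:exact}).
\item On the half-line used in \cite{DHT1}, it holds up to a doubly exponentially small error when $p_0$ has a stretched exponential moment. For each $\gamma\in(0,1)$ we characterize the initial laws for which the error is at most $\exp(-ce^{\gamma t_0})$ (Theorem \ref{th:rate}).
\item The exact identity, and the error bound over an exponentially long time interval, extend to networks with smooth delayed synapses and bounded activity (Corollary \ref{cor:net}).
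\end{itemize}
Constant inputs are not covered. For them both conclusions are false at some values of the reset (Remark \ref{rem:const}).

The proofs regard the choice of an age density as a control problem with a nonnegative point source at the reset. Several ideas come from control theory. Dolecki showed that the heat equation may or may not be observable from a point, depending on its position \cite{Dol}. Khapalov \cite{Kha} and Castro and Zuazua \cite{CZ} showed that moving the point can remove this dependence. Meeting a sign constraint by waiting until a small control suffices is the method of \cite{LTZ,PZ}. The passage from interpolation inequalities to observability on shrinking time intervals follows \cite{Mil,PW}, and the obstruction to exact control on a half-line goes back to \cite{MZ}. Our main additional step is Lemma \ref{lem:line}. It shows that, under a rough input, a solution of the backward equation that is small at the reset also has a small gradient there.

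Sections \ref{s:nlif} and \ref{s:dens} present the models and the transform. Section \ref{s:fpt} collects estimates on the first passage problem. The exact link is proved in Section \ref{s:exact}, the asymptotic one in Section \ref{s:asym}, and networks are treated in Section \ref{s:net}. Table \ref{tab} lists the notation.

\begin{table}[h]
\centering
\begin{tabular}{|c||l|}
\hline
\textbf{Notation} & \textbf{Meaning}\\
\hline
$v_{\min}<v_r<1$ & Lower barrier (possibly $-\infty$), reset, threshold\\
$\mu(t)$, $h(t)$, $\sigma$ & Input, input potential, noise intensity\\
$p(t,v)$, $n(t,a)$ & Densities of the potential and of the age\\
$r(t)$ & Firing rate\\
$q(s,t,v)$ & Density at time $t$ of a neuron silent since a reset at time $s$\\
$P(s,t)$, $S(t,a)$ & Survivor function, hazard\\
$F_t$ & Transform from ages to potentials at time $t$\\
\hline
\end{tabular}
\caption{Notation.}\label{tab}
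\end{table}

\section{The noisy leaky integrate-and-fire model with a time-dependent input}\label{s:nlif}

Let $\sigma>0$, let $-\infty\le v_{\min}<v_r<1$, and let $\mu:\R\to\R$ be bounded and measurable. The membrane potential lives in $D=(v_{\min},1)$ and obeys
\begin{equation}\label{nlif}
dv=(\mu(t)-v)\,dt+\sigma\,dW,\qquad v\to v_r\ \text{ when }v\text{ reaches }1 .
\end{equation}
If $v_{\min}$ is finite, the potential is reflected there. This is a common way of representing the inhibitory reversal potential. Without noise and threshold, the potential would follow the \emph{input potential}
\[
h(t)=\int_{-\infty}^t e^{-(t-s)}\mu(s)\,ds ,
\]
which is bounded and Lipschitz. We write $\Delta_\tau^m h(s)=\sum_{i=0}^m(-1)^{m-i}\binom mi h(s+i\tau)$.

\begin{definition}\label{def:rough}
A bounded input is \emph{rough} if there are an integer $m$ and numbers $\alpha\in(0,m)$ and $c>0$ with the following property. For all large $t$, every interval $I\subset[0,t]$ of length $|I|\le1/t$ contains points $s<s+m\tau$ such that
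\[
|\Delta^m_\tau h(s)|\ge c\,|I|^\alpha .
\]
\end{definition}

Adding to $\mu$ a function with bounded derivatives of all orders changes $\Delta_\tau^mh$ by $O(|I|^m)$. It therefore preserves roughness. The next statement shows that rough inputs are prevalent among bounded inputs, and among inputs with $k$ bounded derivatives. The use of a Weierstrass series for this purpose follows Hunt \cite{Hun}.

\begin{proposition}\label{pr:ae}
For every integer $k\ge0$ there is a rough input $\mu_*$ with bounded continuous derivatives up to order $k$, such that for every bounded measurable $\mu_0$ the input $\mu_0+\xi\mu_*$ is rough for Lebesgue almost every $\xi\in\R$.
\end{proposition}

\begin{proof}
Put $\varrho=k+3/2$, $m=k+5$ and $H(t)=\sum_{j\ge1}\Lambda^{-j\varrho}\cos(\Lambda^jt)$, with $\Lambda$ large. The input $\mu_*=H'+H$ has the stated regularity and its input potential is $H$.

Let $\tau_j=\pi\Lambda^{-j}$ and $s\in\tau_j\mathbb Z$. The $j$-th term of $\Delta^m_{\tau_j}H(s)$ has modulus $2^m\Lambda^{-j\varrho}$. The other terms add up to at most
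\[
\Lambda^{-j\varrho}\sum_{l\ge1}\bigl(\pi^m\Lambda^{-l(m-\varrho)}+2^m\Lambda^{-l\varrho}\bigr).
\]
For $\Lambda$ large it follows that $|\Delta^m_{\tau_j}H(s)|\ge\Lambda^{-j\varrho}$.

Let $h_0$ be the input potential of $\mu_0$. The set of $\xi$ with $|\Delta^m_{\tau_j}(h_0+\xi H)(s)|<\Lambda^{-j(\varrho+3)}$ has measure at most $2\Lambda^{-3j}$, and $[0,\Lambda^j]$ contains at most $\Lambda^{2j}$ points of $\tau_j\mathbb Z$. By the Borel-Cantelli lemma, for almost every $\xi$ the opposite inequality holds at all these points once $j$ is large.

Given $I\subset[0,t]$ with $|I|\le1/t$, take the least $j$ with $(m+1)\tau_j\le|I|$. Then $\Lambda^j\ge t$, $\Lambda^{-j}\ge c|I|$, and $I$ contains $m+1$ consecutive grid points. So $\mu_0+\xi\mu_*$ is rough with $\alpha=\varrho+3<m$. The same choice of $j$ shows that $\mu_*$ is rough.
\end{proof}

In particular, a constant or sinusoidal input plus $\xi\mu_*$ is rough for every $\xi\ne0$.

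\section{The population density functions (Fokker-Planck and age-structure formalisms)}\label{s:dens}

The FP equation associated with \eqref{nlif} is
\begin{equation}\label{fp}
\partial_tp+\partial_v[(\mu(t)-v)p]-\frac{\sigma^2}2\partial_v^2p=\delta(v-v_r)\,r(t),\qquad p(t,1)=0,\qquad r(t)=-\frac{\sigma^2}{2}\partial_vp(t,1),
\end{equation}
with no flux at $v_{\min}$. By its solution we mean the law of the process \eqref{nlif} started from a probability measure $p_0$ on $D$, and $r(t)\,dt$ is the expected number of spikes in $dt$. Since the process is Markov, the $L^1$ distance between two solutions does not increase.

Let $Q_{s,t}$ be the transition kernel of the potential killed at the threshold. Let $q(s,t,\cdot)$ be the density of $\delta_{v_r}Q_{s,t}$, and put
\[
P(s,t)=\int_Dq(s,t,v)\,dv,\qquad \ISI(s,t)=-\partial_tP(s,t).
\]
By Girsanov's theorem $P>0$, and first passage times have densities. Splitting according to the last spike gives
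\begin{align}
p(t)&=p_0Q_{0,t}+\int_0^tq(s,t,\cdot)\,r(s)\,ds,\label{mild}\\
r(t)&=-\partial_t\,(p_0Q_{0,t})(D)+\int_0^t\ISI(s,t)\,r(s)\,ds.\label{renew}
\end{align}
The renewal equation \eqref{renew} has a unique locally integrable solution, because the probability of a very short inter-spike interval is uniformly small.

The escape-rate neuron fires at age $a$ with hazard $S(t,a)=\ISI(t-a,t)/P(t-a,t)$. Its density solves, for $t>t_0$,
\begin{equation}\label{as}
\partial_tn+\partial_an+S(t,a)\,n=0,\qquad n(t,0)=\int_0^\infty S(t,a)\,n(t,a)\,da,
\end{equation}
where $n(t_0,\cdot)$ is a probability density. Integration along characteristics gives $n(t,a)=P(t-a,t)N(t-a)$. Here $N(s)$ is fixed by $n(t_0,\cdot)$ for $s<t_0$, and
\begin{equation}\label{asren}
N(t)=\int_{-\infty}^t\ISI(s,t)\,N(s)\,ds\qquad(t>t_0).
\end{equation}
The transform of \cite{DHT1,DHT3} is
\[
(F_tn)(v)=\int_0^\infty\frac{q(t-a,t,v)}{P(t-a,t)}\,n(a)\,da .
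\]

\begin{proposition}[\cite{DHT1,DHT3}]\label{pr:old}
If $p(t_0)=F_{t_0}n(t_0)$, then for $t\ge t_0$ we have $p(t)=F_tn(t)$, and the two models have the same firing rate.
\end{proposition}

\begin{proof}
By the Chapman-Kolmogorov equation, $p(t_0)Q_{t_0,t}=\int_{-\infty}^{t_0}q(s,t,\cdot)N(s)\,ds$. Hence \eqref{renew}, started at $t_0$, coincides with \eqref{asren}, and $r=N$ after $t_0$. Then \eqref{mild} gives $p(t)=\int_{-\infty}^tq(s,t,\cdot)N(s)\,ds=F_tn(t)$.
\end{proof}

Thus $F_tn(t)$ is always an FP solution, and for any $p$ and $n$,
\begin{equation}\label{contr}
\sup_{t\ge t_0}\|p(t)-F_tn(t)\|_{L^1}=\|p(t_0)-F_{t_0}n(t_0)\|_{L^1}.
\end{equation}
It remains to find a good age density at the single time $t_0$.

\section{The first passage time and the backward equation}\label{s:fpt}

In the proofs we use the variable $x=\sqrt2\,v/\sigma$. The threshold, reset and barrier become $b$, $x_r$ and $x_{\min}$, and the rescaled input and input potential keep the names $\mu$ and $h$. Between spikes, $dX=(\mu-X)\,dt+\sqrt2\,dW$. Away from the barrier, $Y=X-h$ is therefore the standard Ornstein-Uhlenbeck process. We put $B=\sup|\mu|$. The letters $c$ and $C$ denote positive constants that never depend on the times $s,t$ or on the function $f$ introduced below.

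\begin{lemma}\label{lem:fire}
For every bounded input the following statements hold.
\begin{enumerate}
\item[(i)] There is $s_*$ such that $\int_Ir\,ds\ge c|I|^2$ for all intervals $I\subset[s_*,\infty)$ with $|I|\le1$. If $x_{\min}$ is finite, we may take $s_*=2$ and $c$ independent of $p_0$.
\item[(ii)] For some $\lambda>0$ we have $Q_{0,s}(x,D)\le C(1+|x|)e^{-\lambda s}$.
\item[(iii)] If $x_{\min}=-\infty$, then $\int e^{(x-h(t))^2/8}q(s,t,x)\,dx\le CP(s,t)$ for all $s<t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose first that $x_{\min}=-\infty$. The function $V(x)=((x_r-x)_+)^2$ is unchanged by resets and satisfies $V''+(\mu-x)V'\le C-V$. Hence $\mathbb E_xV(X_s)\le C+e^{-s}V(x)$. So there is $R$ such that $X_s\ge-R$ with probability at least $1/2$ for all large $s$. With a barrier this holds for all $s\ge0$.

Start now from $x\ge-R$ at time $s$, and let $I\subset[s+2,s+3]$. Under zero input, the neuron fires before $s+1$ with probability at least $c$, and its next inter-spike interval has a positive continuous density. The event $\mathcal A$ of a spike in $I$ thus has probability $\mathbb P^0(\mathcal A)\ge c|I|$. Girsanov's theorem and the Cauchy-Schwarz inequality give $\mathbb P^0(\mathcal A)^2\le e^{3B^2/2}\,\mathbb P(\mathcal A)$, which proves (i).

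(ii) By comparison it suffices to treat the constant input $-B$ without a barrier. For small $\lambda\in(0,1)$, the exponential moment of order $\lambda$ of the first passage time is then a Hermite function of $x$, which grows like $|x|^\lambda$.

(iii) Comparison with the constant inputs $\pm B$ shows that the probabilities of surviving one and two time units from $x$ are both comparable to $\min(1,b-x)$. By the Markov property, $P(s,t+1)\ge c_1P(s,t)$ for all $t\ge s$. For the free process $Y$,
\[
\mathbb E_ye^{Y_1^2/8}\le Ce^{e^{-2}y^2/6}\le\tfrac12c_1e^{y^2/8}+C .
\]
The ratio $G(t)$ of the integral in (iii) to $P(s,t)$ therefore satisfies $G(t+1)\le G(t)/2+C$. It is uniformly bounded for $t\le s+1$, and hence for all $t$.
\end{proof}

Fix a final time $t$ and a Borel function $f$ with $|f|\le1$. For $s\le t$ let $u(s,x)=Q_{s,t}f(x)$. Then $|u|\le1$ and
\begin{equation}\label{back}
\partial_su+\partial_x^2u+(\mu(s)-x)\partial_xu=0,\qquad u(s,b)=0,
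\end{equation}
with a Neumann condition at a finite barrier. A hat denotes the same function in the moving frame: $\hat u(s,y)=u(s,y+h(s))$. There the equation becomes
\[
\partial_s\hat u+\partial_y^2\hat u-y\,\partial_y\hat u=0 .
\]
Its coefficients are smooth, so $\hat u$ is smooth in the interior, however irregular $\mu$ is. The reset becomes the bounded Lipschitz curve $g(s)=x_r-h(s)$. We shall use the quantities
\[
\Ob=\int_0^t|u(s,x_r)|\,r(s)\,ds,\qquad \ell(s)=\sup_{x\in D,\ x\ge x_r-1}|u(s,x)|,
\]
\[
\eta(s)=\bigl(|\hat u|+|\partial_y\hat u|+|\partial_s\hat u|\bigr)(s,g(s)).
\]

We need two classical facts about the equation $\partial_sz+\partial_x^2z+e(s,x)\partial_xz=0$, with $e\in L^\infty$, on a bounded interval $I$ with Dirichlet conditions. Let $0<\tau\le1$. First, its kernel over a time $\tau$ is at most $C\tau^{-1/2}$ \cite{Aro}. Second, for every nonempty open interval $I'\subset I$, solutions with terminal value in $L^2$ satisfy
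\[
\|z(s)\|_{L^2(I)}\le e^{C/\tau}\|z\|_{L^2((s,s+\tau)\times I')},
\]
where $C$ depends only on $I$, $I'$ and $\|e\|_\infty$ \cite{FI,FG}. Using each fact on one half of the time interval, we obtain
\begin{equation}\label{obs}
\sup_I|z(s,\cdot)|\le e^{C/\tau}\sup_{(s,s+\tau)\times I'}|z| .
\end{equation}
By even reflection, the kernel bound and \eqref{obs} also hold with a Neumann condition at the left end of $I$.

\section{An exact link between the AS and FP problems}\label{s:exact}

Our first main result has the conclusion of Proposition \ref{pr:old} and no hypothesis on the initial law.

\begin{theorem}\label{th:exact}
Assume that $v_{\min}$ is finite and that the input is bounded and rough. Let $v_r\in(v_{\min},1)$ be arbitrary. There is a time $t_*$, depending only on $\mu,\sigma,v_r,v_{\min}$, with the following property. For every initial law $p_0$ and every $t_0\ge t_*$, there is a solution $n$ of \eqref{as} on $[t_0,\infty)$ such that
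\[
p(t,v)=\int_0^\infty\frac{q(t-a,t,v)}{P(t-a,t)}\,n(t,a)\,da\qquad\text{for all }t\ge t_0 .
\]
The two models have the same firing rate after $t_0$.
\end{theorem}

\begin{remark}
At time $t_0$ a positive fraction of the neurons has not yet fired. The density $n(t_0,\cdot)$ is not the true age distribution. It accounts for these neurons by reweighting the ages of the others. It is supported in $[0,t_0]$, so it involves the input only after time $0$.
\end{remark}

\begin{remark}\label{rem:const}
Some condition on the input is necessary. Let $\mu$ be constant, and let $\phi$ be the second eigenfunction of the killed generator, with eigenvalue $-\lambda_2$. It has one zero in $D$, and we place the reset there. Then $\int\phi\,q(s,t,\cdot)=e^{-\lambda_2(t-s)}\phi(v_r)=0$. So $\int\phi\,F_tn=0$ for every $n$, whereas $\int\phi\,p(t)=e^{-\lambda_2t}\int\phi\,dp_0$ by \eqref{mild}.

Take $p_0$ compactly supported with $\int\phi\,dp_0\ne0$. The function $\phi$ grows at most polynomially, so the Cauchy-Schwarz inequality gives $\|p(t)-F_tn\|_{L^1}\ge ce^{-2\lambda_2t}$ for all $n$. (On the half-line, the moments needed here are bounded by Lemma \ref{lem:fire}(iii).) The conclusions of Theorem \ref{th:exact} and of Theorem \ref{th:rate} below then both fail.
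\end{remark}

The following preparations are valid with or without a barrier. We first reduce the problem to an inequality for \eqref{back}.

\begin{lemma}\label{lem:dual}
Let $0\le\varepsilon<1$. Suppose that $\int u(0,x)\,p_0(dx)\le\Ob+\varepsilon$ for all Borel $f$ with $|f|\le1$. Then there is a probability density $n$ on $(0,t)$ with $\|p(t)-F_tn\|_{L^1}\le2\varepsilon$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of functions $\int_0^tq(s,t,\cdot)\psi(s)r(s)\,ds$ with $|\psi|\le1$. It is convex and weakly compact in $L^1$, being the image of a weak-$*$ compact ball. Its support function at $f$ is $\Ob$. By the Hahn-Banach theorem, some element of $\mathcal K$ lies within distance $\varepsilon$ of $p_0Q_{0,t}$. With the corresponding $\psi$, put
\[
\tilde n(a)=P(t-a,t)\,\bigl(1+\psi(t-a)\bigr)\,r(t-a)\ge0,\qquad 0<a<t.
\]
By \eqref{mild}, $\|p(t)-F_t\tilde n\|_{L^1}\le\varepsilon$. Since $F_t$ preserves mass, the mass of $\tilde n$ is within $\varepsilon$ of $1$. Normalizing $\tilde n$ adds at most $\varepsilon$ to the error.
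\end{proof}

From now on the input is rough, $t$ is large enough for Definition \ref{def:rough} to apply, and $Z$ is any positive number with
\begin{equation}\label{Z}
Z\ge t^{3\alpha}\,\Ob .
\end{equation}
The next lemma is the only place where roughness is used. The idea is that if $\hat u$ were small along $g$ while its gradient were not, then $g$ would be close to a smooth nodal curve of $\hat u$.

\begin{lemma}\label{lem:line}
There are $\theta\in(0,1)$ and $N_1$, depending only on $m$ and $\alpha$, such that for $0<\tau\le1$ and $s_*\le s<s+\tau<t$,
\[
\eta(s)\le C\tau^{-N_1}Z^\theta\Bigl(\sup_{[s,s+\tau]}\ell\Bigr)^{1-\theta}.
\]
\end{lemma}

\begin{proof}
Let $d_0=\frac12\min(1,b-x_r,x_r-x_{\min})$ and
\[
\Sigma=\{(s',y):\ s\le s'\le s+3\tau/4,\ |y-g(s')|\le d_0\}.
\]
By interior parabolic estimates, $\hat u$ and its derivatives up to order $m+2$ are bounded on $\Sigma$ by $C\tau^{-N_0}\sup_{[s,s+\tau]}\ell$, where $N_0$ depends only on $m$. We divide $u$ and $Z$ by this number, so that all these derivatives are bounded by $1$. If now $Z\ge1$ there is nothing to prove, so we assume $Z<1$.

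\emph{The value.} Let $\omega=\max_{[s,s+\tau/2]}|u(\cdot,x_r)|$. The function $u(\cdot,x_r)$ is Lipschitz on $[s,s+3\tau/4]$, so its modulus is at least $\omega/2$ on an interval of length $c\tau\omega$. Lemma \ref{lem:fire}(i) gives $\Ob\ge c\tau^2\omega^3$, that is,
\begin{equation}\label{om}
t^\alpha\omega\le C\tau^{-2/3}Z^{1/3}.
\end{equation}

\emph{The space derivative.} Let $A=|\partial_y\hat u(s,g(s))|$, which we may assume positive. Fix $N_2\ge1$ with $N_2(m-\alpha)\ge2m-1$. Put $c_2=\min(1/4,d_0/2)$ and $\delta=c_3\tau A^{N_2}/t$, with $c_3$ small. On $[s,s+\delta]$ the curve $g$ moves by at most $c_2A/2$. The rectangle
\[
[s,s+\delta]\times[g(s)-c_2A,\ g(s)+c_2A]
\]
lies in $\Sigma$, and $|\partial_y\hat u|\ge A/2$ on it.

If $\omega\ge c_2A^2/4$, then $A\le C\omega^{1/2}$. Otherwise, for each $s'\in[s,s+\delta]$, the function $\hat u(s',\cdot)$ has exactly one zero $\zeta(s')$ in the rectangle, and $|\zeta(s')-g(s')|\le2\omega/A$. The curve $\zeta$ is smooth. Differentiating $\hat u(s',\zeta(s'))=0$ repeatedly gives $|\zeta^{(j)}|\le CA^{1-2j}$ for $1\le j\le m$, by induction on $j$. Since $\Delta^mg=-\Delta^mh$, Definition \ref{def:rough} applied to $[s,s+\delta]$ yields
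\[
c\,\delta^\alpha\le2^{m+1}\omega/A+C\delta^mA^{1-2m}.
\]
For $c_3$ small, the last term is at most half of the left side, by the choice of $N_2$. Hence $A^{1+N_2\alpha}\le C\tau^{-\alpha}t^\alpha\omega$. In both cases \eqref{om} bounds $A$ by a negative power of $\tau$ times a positive power of $Z$.

\emph{The time derivative.} For $0<\delta'\le c\tau$, Taylor's formula between the points $(s,g(s))$ and $(s+\delta',g(s+\delta'))$ gives
\[
|\partial_s\hat u(s,g(s))|\le2\omega/\delta'+CA+C\delta'.
\]
We take $\delta'=c\tau\sqrt\omega$, or let $\delta'\to0$ if $\omega=0$. Adding the three bounds and undoing the normalization proves the lemma.
\end{proof}

When $\eta$ is small, the solution can be cut at the reset. Let $s<s_1<t$ with $s_1-s\le T$, and put $\bar\eta=\sup_{[s,s_1]}\eta$. The bounded function $w=(u-u(\cdot,x_r))\one_{x<x_r}$ is continuous across $x_r$ and satisfies
\[
\partial_sw+\partial_x^2w+(\mu-x)\partial_xw=-\partial_su(\cdot,x_r)\,\one_{x<x_r}-\partial_xu(\cdot,x_r)\,\delta_{x_r}.
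\]
Both coefficients on the right are bounded by $C\bar\eta$. Let $U$ solve the homogeneous equation with $U(s_1)=w(s_1)$. If there is a barrier, we solve it on $D$ with the boundary conditions of $u$. If there is none, we solve it on the whole line. In either case the kernel over a time $\tau$ has mass at most $1$ and is bounded by $C(1+\tau^{-1/2})$. Duhamel's formula gives $|U-w|\le C_T\bar\eta$. So, on $[s,s_1]$,
\begin{equation}\label{cut}
|U-u|\le C_T\bar\eta\quad\text{for }x\le x_r,\qquad |U|\le C_T\bar\eta\quad\text{for }x\ge x_r .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Take $t=t_0\ge3$ large, and let $\bar u(s)=\sup_D|u(s,\cdot)|$. This is a nondecreasing function of $s$, bounded by $1$. Let $t-1\le s<s+\tau<t$ and $s_1=s+3\tau/4$. By Lemma \ref{lem:line},
\[
\bar\eta=\sup_{[s,s_1]}\eta\le C\tau^{-N_1}Z^\theta\,\bar u(s+\tau)^{1-\theta}.
\]
Apply \eqref{obs} to $U$ with $I'=(x_r,b)$, on time intervals of length $\tau/4$. By \eqref{cut} we get $|U|\le e^{C/\tau}\bar\eta$ on $[s,s+\tau/2]\times D$. Hence $|u|\le e^{C/\tau}\bar\eta$ on $[s,s+\tau/2]\times(x_{\min},x_r)$. Applying \eqref{obs} to $u$ with $I'=(x_{\min},x_r)$ then gives
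\begin{equation}\label{step}
\bar u(s)\le e^{C/\tau}Z^\theta\,\bar u(s+\tau)^{1-\theta}.
\end{equation}

Choose $\varrho\in(1-\theta,1)$. Put $s_j=t-\varrho^j$ and $e_j=\log_+(\bar u(s_j)/Z)$ for $j\ge0$. By \eqref{step}, $e_j\le C\varrho^{-j}+(1-\theta)e_{j+1}$. The sequence $(e_j)$ is bounded, so
\[
e_0\le C\sum_{j\ge0}\Bigl(\frac{1-\theta}{\varrho}\Bigr)^j<\infty .
\]
Thus $\bar u(t-1)\le CZ$. Letting $Z$ decrease to $t^{3\alpha}\Ob$ and using Lemma \ref{lem:fire}(ii), we obtain
\[
\bar u(0)\le Ce^{-\lambda t}\,\bar u(t-1)\le Ct^{3\alpha}e^{-\lambda t}\,\Ob .
\]
The constants do not depend on $p_0$. For $t\ge t_*$ the right side is at most $\Ob$. Lemma \ref{lem:dual} with $\varepsilon=0$ gives a probability density $n(t_0)$ with $p(t_0)=F_{t_0}n(t_0)$, and Proposition \ref{pr:old} concludes the proof.
\end{proof}

\section{Asymptotic behavior without a lower barrier}\label{s:asym}

On the half-line, neurons that start far below the threshold leave a trace at every time, and an exact identity is in general impossible. The next theorem relates the size of the error to the tail of $p_0$.

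\begin{theorem}\label{th:rate}
Assume that $v_{\min}=-\infty$ and that the input is bounded and rough. Let $v_r<1$ be arbitrary, let $p_0$ be a probability measure on $(-\infty,1)$, and let
\[
0<\gamma<1,\qquad\beta=\frac{2\gamma}{2+\gamma}.
\]
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\int e^{c|v|^\beta}p_0(dv)<\infty$ for some $c>0$.
\item[(b)] There is $c>0$ such that, for every large $t_0$, some solution $n$ of \eqref{as} on $[t_0,\infty)$ satisfies
\[
\sup_{t\ge t_0}\|p(t)-F_tn(t)\|_{L^1}\le\exp(-c\,e^{\gamma t_0}).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If $p_0$ is compactly supported or has Gaussian or exponential tails, then (b) holds for every $\gamma<1$. If $p_0$ has a density proportional to $e^{-|v|^\beta}$ with $0<\beta<2/3$, then (b) holds for $\gamma=2\beta/(2-\beta)$ and for no larger exponent.
\end{remark}

We need some further notation. Let $\|\cdot\|$ be the $L^2$ norm for the standard Gaussian measure, and let $\M_\tau$ be the Ornstein-Uhlenbeck semigroup on $\R$, which is a contraction for this norm. By Mehler's formula and the Cauchy-Schwarz inequality, $\M_\tau\varphi$ extends to an entire function, and
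\begin{equation}\label{meh}
\sup_{|z|\le R}|\M_\tau\varphi(z)|\le C_{\tau,R}\|\varphi\|,\qquad
|\M_\tau\varphi(y)|\le Ce^{e^{-2\tau}y^2/2}\|\varphi\|\quad(y\in\R,\ \tau\ge1).
\end{equation}
Extend $u$ by zero beyond the threshold and put $E(s)=\|\hat u(s,\cdot)\|\le1$. For $s\le s'$ we have $|\hat u(s)|\le\M_{s'-s}|\hat u(s')|$. So $E$ is nondecreasing, and $\ell(s)\le CE(s+1)$.

We shall also use the two-constants theorem \cite{Ran} in a disc of radius $\rho$ slit along a radius. The square root map shows that, at distance $\rho'$ from the center, the harmonic measure of the circle is at most $\frac4\pi\sqrt{\rho'/\rho}$.

\begin{lemma}\label{lem:cont}
\begin{enumerate}
\item[(i)] Let $\tau,R,T>0$ and $\varepsilon\in(0,1)$. For $s'\in[s,s_1-\tau]$, the function $U$ of \eqref{cut} satisfies
\[
\sup_{z\in\mathbb C,\ |z|\le R}|\hat U(s',z)|\le C\bigl(\bar\eta+\bar\eta^{1-\varepsilon}E(s_1)^\varepsilon\bigr),
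\]
where $C$ depends on $\tau,R,T,\varepsilon$.
\item[(ii)] Let $T\ge3$, $\|\varphi\|\le1$ and $\delta\le1$. If $|\M_\tau\varphi(0)|+|\partial_y\M_\tau\varphi(0)|\le\delta$ for all $\tau\in[1,T]$, then
\[
\|\M_T\varphi\|\le C_T\,\delta^{1-9e^{-T}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\hat U(s')=\M_{s_1-s'}\hat w(s_1)$ and $\|\hat w(s_1)\|\le E(s_1)+\bar\eta$. By \eqref{cut}, $|\hat U(s',\cdot)|\le C\bar\eta$ on $[g(s'),\infty)$. Take a disc centered at $g(s')$ and slit it along this half-line. Choose its radius so large that the harmonic measure of the circle is at most $\varepsilon$ on $\{|z|\le R\}$. The two-constants theorem and \eqref{meh} give the claim.

(ii) Write $\varphi=\sum\varphi_kH_k$ in the orthonormal Hermite basis, so that $\M_\tau H_k=e^{-k\tau}H_k$. We recall that
\[
H_{2j}(0)^2=4^{-j}\binom{2j}j\in\Bigl[\frac1{2j+1},1\Bigr],\qquad H_{2j+1}'(0)^2=(2j+1)H_{2j}(0)^2 .
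\]
The functions
\[
V_0(z)=\sum_j\varphi_{2j}H_{2j}(0)z^j,\qquad V_1(z)=\sum_j\varphi_{2j+1}H'_{2j+1}(0)z^j
\]
are holomorphic in the unit disc, and bounded by $C$ for $|z|\le1/2$. At $z=e^{-2\tau}$ they equal $\M_\tau\varphi(0)$ and $e^\tau\partial_y\M_\tau\varphi(0)$. So they are bounded by $e^T\delta$ on the segment $[e^{-2T},e^{-2}]$.

Consider the disc with center $e^{-2T}$ and radius $e^{-2}-e^{-2T}\ge e^{-2}/2$, slit along this segment. For $|z|\le2e^{-2T}$, the harmonic measure of the circle is at most $\frac4\pi\sqrt{6}\,e^{1-T}\le9e^{-T}$. Hence $|V_0|$ and $|V_1|$ are at most $\delta_1=C_T\delta^{1-9e^{-T}}$ at such points. Cauchy's estimates give $|\varphi_k|e^{-kT}\le\sqrt{2j+1}\,2^{-j}\delta_1$ for $k=2j$ and for $k=2j+1$. Summing the squares proves (ii).
\end{proof}

The exponent $\theta$ of Lemma \ref{lem:line} may be very small. Near the reset it can be improved to any exponent below $1$.

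\begin{lemma}\label{lem:loc}
Let $T>0$ and $\varepsilon\in(0,1)$. Let $s_*\le s\le t-T-2$, and suppose that $Z\le M:=E(s+T+2)$. Then
\[
\sup_{[s,s+T]}(\ell+\eta)\le C_{T,\varepsilon}\,Z^{1-\varepsilon}M^\varepsilon .
\]
\end{lemma}

\begin{proof}
We first show that, for $0<\tau\le1$ and $s'+\tau<t$,
\begin{equation}\label{strip}
\ell(s')\le C_\tau\sup_{[s',s'+\tau]\times[x_r-1,x_r]}|u| .
\end{equation}
On the interval $(x_r-1,b)$, subtract from $u$ the solution that has the same boundary values and vanishes at time $s'+\tau$. By the maximum principle, this solution is bounded by the supremum in \eqref{strip}. The difference satisfies Dirichlet conditions, and \eqref{obs} with $I'=(x_r-1,x_r)$ gives \eqref{strip}.

By homogeneity we may take $M=1$, so that $Z\le1$. For $\varepsilon'\in(0,1)$ define
\[
\chi_0=0,\qquad \chi_{j+1}=(1-\varepsilon')\bigl(\theta+(1-\theta)\chi_j\bigr).
\]
The limit of this sequence tends to $1$ as $\varepsilon'\to0$. Fix $\varepsilon'$ and $j_0$ with $\chi_{j_0}\ge1-\varepsilon$, and put $\tau=1/(3j_0+1)$ and $s_2=s+T+1$. We claim that, for $0\le j\le j_0$,
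\[
\ell\le CZ^{\chi_j}\quad\text{on }[s,s_2-3j\tau].
\]
For $j=0$ this follows from $\ell(s')\le CE(s'+1)$. Suppose that it holds for some $j<j_0$. Lemma \ref{lem:line} gives $\eta\le CZ^{\theta+(1-\theta)\chi_j}$ up to time $s_2-(3j+1)\tau$. Next we use \eqref{cut} and Lemma \ref{lem:cont}(i), with exponent $\varepsilon'$, on time intervals of length $\tau$. They give $|u|\le CZ^{\chi_{j+1}}$ for $x\in[x_r-1,x_r]$, up to time $s_2-(3j+2)\tau$. Then \eqref{strip} gives the claim for $j+1$.

For $j=j_0$ we have the required bound for $\ell$ on $[s,s+T+\tau]$. Interior estimates give the bound for $\eta$ on $[s,s+T]$.
\end{proof}

\begin{lemma}\label{lem:glob}
For every $\kappa\in(0,1)$ there is $C$ such that, for $s_*\le s\le t$,
\[
E(s)\le CZ\exp\bigl(Ce^{-\kappa(t-s)}\log_+(1/Z)\bigr).
\]
\end{lemma}

\begin{proof}
Fix $T\ge3$ so large that $\vartheta:=10e^{-T}\le e^{-\kappa(T+2)}$. Put $e(s)=\log_+(E(s)/Z)$. We shall show that
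\begin{equation}\label{rec}
e(s)\le C+\vartheta\,e(s+T+2)\qquad(s_*\le s\le t-T-2).
\end{equation}
Since $e\le\log_+(1/Z)$, the lemma follows by iteration.

If $E(s+T+2)\le Z$, then $e(s)=0$. Otherwise we normalize $E(s+T+2)=1$, so that $Z<1$. Choose $\varepsilon$ with $(1-\varepsilon)^2(1-9e^{-T})\ge1-\vartheta$. By Lemma \ref{lem:loc}, $\ell+\eta\le CZ^{1-\varepsilon}$ on $[s,s+T]$.

Take $U$ from \eqref{cut} with $s_1=s+T$. Lemma \ref{lem:cont}(i) bounds $\hat U(s',z)$ by $CZ^{(1-\varepsilon)^2}$ for $|z|\le1$ and $s\le s'\le s_1-1$. The same bound follows for $\partial_y\hat U(s',0)$. Lemma \ref{lem:cont}(ii), applied to a constant multiple of $\hat w(s_1)$, gives $\|\hat U(s)\|\le CZ^{1-\vartheta}$. Finally, by \eqref{cut},
\[
E(s)\le\|\hat U(s)\|+C\bar\eta+\ell(s)\le CZ^{1-\vartheta},
\]
which is \eqref{rec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
We note that $1-\beta/2=\beta/\gamma$, and we write $t=t_0$.

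\emph{(a) implies (b).} Let $c_p>0$ be such that $\int e^{c_p|x|^\beta}p_0(dx)<\infty$, and fix $\kappa\in(\gamma,1)$. For a small $c_0\in(0,1]$ to be chosen below, put
\[
L=c_0e^{\gamma t},\qquad Z=t^{3\alpha}\Ob+e^{-L}.
\]
Then $\log_+(1/Z)\le L$. We estimate $u(0,x)$ in three ranges of $x$, for $t$ large.

Let first $|x|\le t$, and put $s_0=(1-\gamma/\kappa)t$. Lemma \ref{lem:glob} gives $E(s_0)\le CZ$, so $|\hat u(s_0-1,y)|\le CZe^{e^{-2}y^2/2}$ by \eqref{meh}. The free process $Y$ started from $x-h(0)$ is Gaussian at time $s_0-1$, with bounded mean and variance less than $1$. The Cauchy-Schwarz inequality and Lemma \ref{lem:fire}(ii) give
\[
|u(0,x)|\le CZ\,Q_{0,s_0-1}(x,D)^{1/2}\le CZ\,t^{1/2}e^{-\lambda s_0/2}.
\]

Let next $t<|x|\le L^{1/\beta}$. Choose $A$ with $2/A^2\le c_p/4$, and define $s$ by $e^s=A|x|^{\beta/\gamma}$. Then $s\ge\max(s_*,1)$ for large $t$. Moreover $e^s\le Ac_0^{1/\gamma}e^t$, so $s\le t$ if $c_0$ is small. We have
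\[
\tfrac12e^{-2s}(x-h(0))^2\le\tfrac14c_p|x|^\beta,\qquad
e^{-\kappa(t-s)}L\le A^\kappa|x|^\beta L^{\kappa/\gamma}e^{-\kappa t}=A^\kappa c_0^{\kappa/\gamma}|x|^\beta .
\]
The second inequality uses $|x|^\beta\le L$ and $\kappa>\gamma$. For $c_0$ small, \eqref{meh} and Lemma \ref{lem:glob} therefore give $|u(0,x)|\le CZe^{c_p|x|^\beta/2}$. The integral of this bound against $p_0$ over $|x|>t$ is at most $CZe^{-c_pt^\beta/2}$.

Finally, on $|x|>L^{1/\beta}$ we use $|u|\le1$. This set has mass at most $Ce^{-c_pL}$.

In the first two ranges the coefficient of $Z$ decays faster than every power of $t$. Hence, for large $t$ and uniformly in $f$,
\[
\int u(0,x)\,p_0(dx)\le t^{-3\alpha}Z+Ce^{-c_pL}\le\Ob+e^{-L}+Ce^{-c_pL}.
\]
Lemma \ref{lem:dual} and \eqref{contr} give (b).

\emph{(b) implies (a).} This implication uses only the boundedness of the input. Before the first spike, $Y_s=e^{-s}(Y_0+\mathcal N_s)$, where $\mathcal N$ is a centered martingale with variance $e^{2s}-1$. Let $R>|b|+B+2$. By Doob's inequality, $\sup_{s\le t}\mathcal N_s<Re^t$ with probability at least $1/2$.

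If this event occurs and $Y_0\le-2Re^t$, then $Y_s\le-R$ for all $s\le t$, and the neuron does not fire. On the other hand, by Lemma \ref{lem:fire}(iii), every density $F_tn$ gives mass at most $Ce^{-R^2/8}$ to the set $\{x-h(t)\le-R\}$. Therefore
\[
\tfrac12\,p_0\bigl(x-h(0)\le-2Re^t\bigr)\le\|p(t)-F_tn\|_{L^1}+Ce^{-R^2/8}.
\]
Take $R=e^{\gamma t/2}$. Then $(Re^t)^\beta=e^{\gamma t}$, and (b) shows that $p_0(x\le-\rho)\le Ce^{-c\rho^\beta}$ for all large $\rho$. This implies (a).
\end{proof}

\section{Connected populations}\label{s:net}

We now let the neurons interact through their mean activity. In \eqref{fp} we take
\begin{equation}\label{net}
\mu(t)=\mu_{\rm ext}(t)+J\int_0^\infty K(a)\,r(t-a)\,da ,
\end{equation}
with $r=0$ before time $0$. Here $J\in\R$, the external input $\mu_{\rm ext}$ is bounded, and the synaptic kernel $K\ge0$ is smooth with compact support in $[d,\infty)$ for some delay $d>0$. The nonlinear problem is solved uniquely, step by step, on intervals of length $d$.

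We say that the activity is \emph{bounded} if $\sup_s\int_s^{s+1}r<\infty$. This is automatic when $J\le0$. Indeed, if the input is bounded above, each inter-spike interval exceeds a fixed length with conditional probability at least $1/2$. The number of spikes in an interval of given length then has moments of all orders, bounded uniformly in the starting point.

The \emph{AS network started at $t_0$} is the system \eqref{as} whose hazard is computed from its own input $\tilde\mu$. This input is given by \eqref{net} with $r$ replaced by $\tilde r$, where $\tilde r(s)=n(s,0)$ for $s>t_0$ and $\tilde r(s)=r(s)$ for $s\le t_0$. The two networks thus share their synaptic history up to $t_0$ and evolve separately afterwards. We write $\tilde F_t$ for the transform computed from $\tilde\mu$.

\begin{corollary}\label{cor:net}
Assume that $\mu_{\rm ext}$ is bounded and rough and that the activity of the FP network is bounded. Let $v_r\in(v_{\min},1)$ be arbitrary.
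\begin{enumerate}
\item[(i)] If $v_{\min}$ is finite, then for every large $t_0$ the AS network started at $t_0$ has a solution with $p(t)=\tilde F_tn(t)$ and $\tilde r(t)=r(t)$ for all $t\ge t_0$.
\item[(ii)] Let $v_{\min}=-\infty$, and let $p_0$ satisfy condition (a) of Theorem \ref{th:rate} for some $\gamma\in(0,1)$. There is $c>0$ such that, for every large $t_0$, the AS network started at $t_0$ has a solution with
\[
\|p(t)-\tilde F_tn(t)\|_{L^1}+\int_{t_0}^t|r-\tilde r|\,ds\le\exp(-ce^{\gamma t_0})\qquad\text{for }t_0\le t\le t_0+ce^{\gamma t_0}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The feedback term in \eqref{net} has bounded derivatives of all orders. So $\mu$ is bounded and rough, and $p$ solves the linear equation with this input.

In case (i), Theorem \ref{th:exact} gives a solution $n$ of \eqref{as} with the same firing rate as $p$. Then $\tilde\mu=\mu$, and $n$ solves the AS network.

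In case (ii), take $n(t_0)$ from Theorem \ref{th:rate}, with error $\varepsilon_0\le\exp(-c'e^{\gamma t_0})$. By Proposition \ref{pr:old}, $\tilde p(t)=\tilde F_tn(t)$ solves \eqref{fp} with input $\tilde\mu$ and rate $\tilde r$. On the interval $I_j=[t_0+jd,\ t_0+(j+1)d]$ put
\[
\delta_j=\sup_{I_j}|\mu-\tilde\mu|,\qquad\varepsilon_{j+1}=\sup_{I_j}\|p-\tilde p\|_{L^1}+\int_{t_0}^{t_0+(j+1)d}|r-\tilde r|\,ds .
\]
Because of the delay, $\delta_j\le C\varepsilon_j$.

Suppose that $\delta_j\le1$. For a common starting point, the Girsanov density between the two dynamics on $I_j$ is within $C\delta_j$ of $1$ in $L^2$. The number of spikes in $I_j$ has a second moment that is bounded uniformly in the starting point. We test against bounded functions of the potential and against sums $\sum\psi(\text{spike times})$ with $|\psi|\le1$. The Cauchy-Schwarz inequality then gives $\varepsilon_{j+1}\le C(\varepsilon_j+\delta_j)$.

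By induction, $\varepsilon_j\le C^j\varepsilon_0$ as long as $C^{j+1}\varepsilon_0\le1$. This proves (ii) for a sufficiently small $c$.
\end{proof}

\section{Conclusions and perspectives}

The transform of Dumont, Henry and Tarniceriu was known to describe the FP solutions that start in its range. Under a bounded rough input it describes many more. With a reflecting barrier it describes every solution exactly after a finite time. On the half-line it describes every solution with a stretched exponential tail up to a doubly exponentially small error, and Theorem \ref{th:rate} identifies the tails that correspond to each exponent $\gamma<1$. Neither statement relies on convergence to equilibrium. This is why they apply to delayed networks with bounded activity whatever their long-time dynamics, and in particular under inhibition of any strength.

Several questions are not settled here. Our method says nothing about infinitely smooth inputs such as a pure sinusoid, and Remark \ref{rem:const} shows that a statement for all bounded inputs would have to exclude some resets. For $\gamma\ge1$ our argument gives only the necessity of the tail condition. We have not treated instantaneous coupling, nor the behavior of networks on the half-line beyond the time interval of Corollary \ref{cor:net}(ii). Finally, the age density is obtained by duality and the time $t_*$ is not explicit. A numerical use of the link would require a stable construction of this density and an estimate of $t_*$ in terms of the amplitude of the rough part of the input.

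\end{document}
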